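# Tight Data Requirements for Convergent Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the *Weighted Model* of Kleinberg and Sandler, $M$ users each select $s$ times from $N$ items. The items fall into $k$ hidden clusters, whose heaviest items differ in weight by a factor of at most $\mathcal W$. Kleinberg and Sandler showed that polynomially much data suffices to earn a $1-\gamma$ fraction of the utility of an omniscient algorithm. Their proof uses $s=\tilde\Theta(k^3\mathcal W^3/\gamma^2)$ and more than $N^6$ users.

We determine the right amounts up to absolute constants. Once $N$ is polynomially large in the other parameters, the shortest sufficient history has length $\Theta(k\mathcal W\log k/\gamma^2)$. At that length, $\Theta(N+N\log N/(\mathcal W\log k))$ users are necessary and sufficient. No assumption is made about the users' preferences. We also give a polynomial-time algorithm with the optimal history length and $O(k^4\mathcal W^2\gamma^{-2}N\log N)$ users.

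**Keywords:** collaborative filtering, latent class models, sample complexity, spectral sparsification

## 1. INTRODUCTION

**Collaborative Filtering and Rates of Convergence.** A recommendation system can gather data by attracting more users or by observing each user for longer. Kleinberg and Sandler [7] proved that, in a natural generative model, near-optimal recommendations are possible from histories whose length does not depend on the size of the catalogue. They did not try to optimize their bounds. We ask how long the histories must be, and how many of them are needed.

**The Model.** We work in the Weighted Model of [7].

- *Items and users.* A set $\mathbf I$ of $N$ items is partitioned into $k\ge2$ clusters, and $c(i)$ is the cluster of item $i$. Items have weights $w_i\ge0$ that sum to 1 within each cluster. Each user $u$ in a set $\mathbf U$ of size $M$ has an arbitrary distribution $p(\cdot|u)$ on clusters.
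- *Histories.* User $u$ makes $s$ independent selections, with repetition, from the distribution $P_u(i)=w_i\,p(c(i)|u)$.
- *Recommendations.* An algorithm sees the histories and names an item $r_u$ for each user. Its utility is $\sum_uP_u(r_u)$, and the benchmark is $\mathrm{OPT}=\sum_u\max_iP_u(i)$.

Let $\mathbf w_c$ be the largest weight in cluster $c$, and let $\mathbf w_+$ and $\mathbf w_-$ be the largest and smallest of the $\mathbf w_c$. The parameter $\mathcal W$ is an upper bound on $\mathbf w_+/\mathbf w_-$. Logarithms are natural, and constants are absolute unless stated otherwise.

**Our Results.** Theorem 1.1 of [7] obtains utility $(1-\gamma)\mathrm{OPT}$. Its proof takes $s$ of order $k^3\mathcal W^3\gamma^{-2}\log(k\mathcal W/\gamma)$, and $M$ at least $N^6$ times a polynomial in $k\mathcal W/\gamma$. For $\gamma\in(0,1)$, define

$$s^*=\frac{k\mathcal W\log k}{\gamma^2}.$$

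**THEOREM 1.1.** *There are a constant $C$ and an algorithm, given only $k$ and the histories, with the following property. If*

$$s\ge Cs^*\qquad\text{and}\qquad Ms\ge C\Big((N+k^3)\,s^*+\frac{kN\log N}{\gamma^2}\Big),$$

*then its utility is at least $(1-\gamma)\mathrm{OPT}$ with probability at least $1-N^{-2}$.*

With so little data, the clusters need not be identifiable. The algorithm therefore fits a system that agrees with the data only on coarse aggregates. The main step shows that a near-optimal recommendation can be described relative to any such system in $O(k\log N)$ bits. The description comes from a spectral sparsifier of the graph that records how true and fitted clusters overlap. Held-out data then selects a good description.

This algorithm uses exhaustive search. With more users, the same history length suffices in polynomial time.

**THEOREM 1.2.** *There are a constant $C$ and a randomized polynomial-time algorithm, given $k,\mathcal W,\gamma$ and the histories, with the following property. If $s\ge Cs^*$ and $M\ge Ck^4\mathcal W^2\gamma^{-2}N\log N$, then its utility is at least $(1-\gamma)\mathrm{OPT}$ with probability at least $1-N^{-2}$.*

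For given $N,k,\mathcal W,\gamma$, call $(M,s)$ *sufficient* if some algorithm, of any running time, obtains $(1-\gamma)\mathrm{OPT}$ with probability at least $9/10$ on every instance with these parameters.

**THEOREM 1.3.** *There are constants $C_0,\kappa>0$ such that the following holds. Let $k\ge3$, $\mathcal W\ge1$, $\gamma\le1/40$ and $N\ge C_0(k^3+k\mathcal W)$. If $(M,s)$ is sufficient, then:*

*(i) $s\ge\kappa s^*$;*

*(ii) $(M+k)s\ge\kappa\, kN\log N/\gamma^2$;*

*(iii) if also $s\le Ks^*$ and $N\ge C_0s^2$, then $Ms\ge\kappa_KNs^*$, where $\kappa_K>0$ depends only on $K$.*

Theorems 1.1 and 1.3 together give the following.

**COROLLARY 1.4.** *Let $N,k,\mathcal W,\gamma$ be as in Theorem 1.3.*

*(a) The shortest history length that is sufficient for some $M$ is $\Theta(s^*)$.*

*(b) For $s=\lceil Cs^*\rceil$ and $N\ge C_0s^2$, the least sufficient number of users is $\Theta\big(N+\frac{N\log N}{\mathcal W\log k}\big)$.*

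*(c) If $N\ge k^{\mathcal W}$ and $M\ge k$, the conditions $s=\Omega(s^*)$ and $Ms=\Omega(kN\log N/\gamma^2)$ characterize all sufficient pairs, up to constants.*

**Further related work.** Kumar et al. [9] introduced this framework with uniform weights inside clusters, and gave a $(1-\gamma)$-approximation when the clusters are known. Theorem 1.2 of [7] shows that $s$ must depend on some parameter such as $\mathcal W$. Our Theorem 1.3(i) gives the exact dependence.

Kleinberg and Sandler [8] later treated the broader mixture model, with guarantees in terms of $L_1$ independence parameters. They estimate a user's preferences by linear functions with bounded coefficients, an idea developed further by Arora et al. [1]. We use that idea in Section 5.

Sample bounds nearly linear in $N$ are known for learning mixtures [10] and low-rank probability matrices [5, 6] in $L_1$ distance. In particular, Jain and Orlitsky [6] learn an $N\times N$ matrix of rank $k$ to normalized $L_1$ error $\varepsilon$ from $O(kN\varepsilon^{-2}\log^2(k/\varepsilon))$ samples. Such guarantees do not imply ours, because the entries that make up OPT may carry only an $O(1/N)$ fraction of the mass. The normalized spectral step of Section 5 follows this line of work.

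Our fitting step is a minimum-distance estimator in the tradition of Yatracos [12], with a distance resembling the cut norm of Frieze and Kannan [4]. The sparsifiers are those of Batson, Spielman and Srivastava [2]. We know of no earlier result that attains the optimal history length, or a nearly linear number of users, on all instances of the Weighted Model.

## 2. A RECOMMENDATION ALGORITHM WITH OPTIMAL DATA

Write $\Lambda(r)=\frac1M\sum_uP_u(r_u)$ and $v=\mathrm{OPT}/M$. Let $q_c=\frac1M\sum_up(c|u)$ and $\mu_i=w_iq_{c(i)}$. Then

$$v\ge1/N,\qquad \mathbf w_+\le k\mathcal Wv,\qquad \mu_i\le v.\tag{1}$$

The first two bounds hold because every user has an item of probability at least $1/N$ and a cluster of preference at least $1/k$. The third holds because recommending $i$ to everyone gives $\Lambda=\mu_i$.

Call $c$ *active* if $q_c>0$. For active $c$, let $Z_c(u)=p(c|u)/(Mq_c)$, which is a distribution on users. For other $c$, let $Z_c$ be any distribution on users. The *true system* is the distribution on $\mathbf U\times\mathbf I$ given by

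$$P(u,i)=P_u(i)/M=\mu_iZ_{c(i)}(u).$$

In general, a *system* is a distribution $Q(u,i)=\nu_iY_{d(i)}(u)$. It is specified by a map $d:\mathbf I\to[k]$, a distribution $\nu$ on items, and distributions $Y_1,\dots,Y_k$ on users.

Split each history into two blocks of length $\lfloor s/2\rfloor$. Each block gives $n=M\lfloor s/2\rfloor$ independent pairs $(u,i)$ whose average law is $P$. Let $\hat P$ be the empirical distribution of the first block, and let $\hat\mu$ be its marginal on items.

**Fitting a System.** For distributions on a finite set, let $h(\pi,\pi')=\|\sqrt\pi-\sqrt{\pi'}\|$, where the norm is Euclidean. Maps $a:\mathbf U\to[k]$ and $b:\mathbf I\to[k]^2$ send a distribution $Q$ on $\mathbf U\times\mathbf I$ to its image $Q^{a,b}$ on $k^3$ cells. Define the pseudometric

$$\Delta(Q,Q')=\max_{a,b}h\big(Q^{a,b},Q'^{\,a,b}\big).$$

The *fitted system* $Q=(d,\nu,Y)$ is a system minimizing $\Delta(\hat P,Q)$. A minimizer exists by compactness. An additive error of $n^{-1/2}$ affects only constants, so a finite grid search also suffices.

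**Listing Candidates.** A *description* is a nonempty multiset of at most $16k$ pairs $(i,d)\in\mathbf I\times[k]$. For each item $i$ that occurs in it, let $\tilde Y_i$ be the average of $Y_d$ over its pairs $(i,d)$. The corresponding *candidate* recommends to $u$ an occurring item that maximizes $\hat\mu_i\tilde Y_i(u)$, with ties broken by a fixed rule. There are at most $(Nk+1)^{16k}\le N^{48k}$ candidates.

**Choosing a Candidate.** Output the candidate $r$ for which the second block contains the most pairs of the form $(u,r_u)$.

**Overview of Analysis.** Section 3 shows that overlapping true and fitted clusters have similar distributions on users, on average and after aggregation. Section 4 deduces that some candidate is nearly optimal and that the last step finds one.

## 3. ANALYSIS: THE FITTED SYSTEM

We use a standard type of bound for empirical distributions. We include a proof because our samples are not identically distributed.

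**LEMMA 3.1.** *Let $X_1,\dots,X_n$ be independent, with values in a set of size $m$. Let $\pi$ be their average law and $\hat\pi$ their empirical distribution. For $z\ge0$,*

$$\Pr\big[\,n\,h(\hat\pi,\pi)^2>6m+4z\,\big]\le e^{-z}.$$

*Proof.* Discard cells with $\pi_j=0$. Put $\lambda_j=n\pi_j$ and $n_j=n\hat\pi_j$. Let $T_j$ be $\sqrt{n_j}-\sqrt{\lambda_j}$ rounded toward zero to an integer. Fix a possible value $t$ of the vector $T$, and set $\rho_j=1+t_j/\sqrt{\lambda_j}\ge0$.

If $T=t$, then $n_j\ge\lambda_j\rho_j^2$ when $\rho_j>1$, and $n_j\le\lambda_j\rho_j^2$ when $\rho_j<1$. Using $\log\rho\ge1-1/\rho$ and the convention $0^0=1$, we get

$$\rho_j^{n_j}\ge\rho_j^{\lambda_j\rho_j^2}\ge\exp\big(\lambda_j(\rho_j^2-\rho_j)\big).$$

By independence,

$$\mathbb E\prod_j\rho_j^{n_j}=\prod_l\mathbb E\rho_{X_l}\le\exp\Big(\sum_j\lambda_j(\rho_j-1)\Big).$$

Markov's inequality gives $\Pr[T=t]\le\exp(-\sum_j\lambda_j(\rho_j-1)^2)=e^{-\|t\|^2}$. Since $\sum_{y\in\mathbb Z}e^{-y^2/2}<e$, it follows that $\mathbb Ee^{\|T\|^2/2}\le e^m$. Hence $\|T\|^2\le2m+2z$ with probability at least $1-e^{-z}$. Finally,

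$$n\,h(\hat\pi,\pi)^2\le\sum_j(|T_j|+1)^2\le2\|T\|^2+2m.\qquad∎$$

Set $z=\log(3N^2)$ and write $\Delta=\Delta(P,Q)$. Since $P$ is a system, $\Delta\le2\Delta(\hat P,P)$. There are $k^{M+2N}$ pairs $(a,b)$. By Lemma 3.1 and the union bound, with probability at least $1-e^{-z}$,

$$\Delta^2\le\frac4n\big(6k^3+4(M+2N)\log k+4z\big).\tag{2}$$

Let $\mu_{cd}$ be the sum of $\mu_i$ over items with $c(i)=c$ and $d(i)=d$. The *overlap graph* is the bipartite graph between true and fitted clusters with edge weights $\mu_{cd}$. A true cluster $c$ has weighted degree $q_c$. For a function $g$ on the $2k$ vertices, let

$$\mathcal E(g)=\sum_{c,d}\mu_{cd}\,(g(c)-g(d))^2.$$

For a set $S$ of users, define $g_S(c)=\sqrt{Z_c(S)}$ and $g_S(d)=\sqrt{Y_d(S)}$.

**LEMMA 3.2.** *For every partition $U_1,\dots,U_k$ of the users, with empty parts allowed, $\sum_j\mathcal E(g_{U_j})\le4\Delta^2$.*

*Proof.* Take $b(i)=(c(i),d(i))$, and define $\nu_{cd}$ from $\nu$ as $\mu_{cd}$ was defined from $\mu$. Consider three vectors indexed by $(j,c,d)$:

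$$\sqrt{\mu_{cd}Z_c(U_j)},\qquad\sqrt{\nu_{cd}Y_d(U_j)},\qquad\sqrt{\mu_{cd}Y_d(U_j)}.$$

The first two are within distance $\Delta$, by definition. Since $\sum_jY_d(U_j)=1$, the last two are at distance $h((\mu_{cd}),(\nu_{cd}))$. This is also at most $\Delta$, as one sees by taking $a$ constant. The sum in the lemma is the squared distance between the first and third vectors. ∎

## 4. ANALYSIS: THE CANDIDATE LIST

Lemma 3.2 suggests replacing $Z_c$ by the average $\sum_d(\mu_{cd}/q_c)Y_d$. These averages involve up to $k^2$ unknown coefficients, which are too many to select from the held-out data. The following theorem lets us use only $O(k)$ terms in all.

**THEOREM 4.1** ([2, Theorem 1.1], with its parameter $d$ equal to 4). *Every weighted graph on $m$ vertices has a reweighted subgraph with at most $4(m-1)$ edges whose Laplacian quadratic form is at least that of the original graph and at most 9 times it.*

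**LEMMA 4.2.** *There are nonempty multisets $\mathcal D_c$ of fitted clusters, one for each active $c$ and of total size at most $16k$, with the following property. Let $\tilde Z_c$ be the average of $Y_d$ over $d\in\mathcal D_c$. For every partition $(U_c)$ of the users indexed by the active clusters,*

$$\sum_cq_c\Big(\sqrt{Z_c(U_c)}-\sqrt{\tilde Z_c(U_c)}\Big)^2\le72\Delta^2.$$

*Proof.* Apply Theorem 4.1 to the overlap graph, obtaining weights $\tilde\mu_{cd}$ on at most $8k$ edges. Let $\tilde q_c=\sum_d\tilde\mu_{cd}$. Evaluating both quadratic forms at the indicator of $c$ shows that $\tilde q_c\ge q_c$.

Suppose that an active cluster $c$ meets $m_c\ge1$ edges of the sparse graph. Put $\lfloor2m_c\tilde\mu_{cd}/\tilde q_c\rfloor$ copies of $d$ into $\mathcal D_c$. Then $m_c\le|\mathcal D_c|\le2m_c$, so the total size is at most $16k$. The fraction of $\mathcal D_c$ occupied by $d$ is at most $2\tilde\mu_{cd}/q_c$.

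For any set $S$ of users, $\sqrt{\tilde Z_c(S)}$ is the root mean square of $g_S(d)$ over $d\in\mathcal D_c$. The triangle inequality for root mean squares gives

$$\begin{aligned}
q_c\Big(\sqrt{Z_c(S)}-\sqrt{\tilde Z_c(S)}\Big)^2
&\le\frac{q_c}{|\mathcal D_c|}\sum_{d\in\mathcal D_c}(g_S(c)-g_S(d))^2\\
&\le2\sum_d\tilde\mu_{cd}(g_S(c)-g_S(d))^2\;\le\;18\,\mathcal E(g_S).
\end{aligned}$$

Take $S=U_c$, sum over $c$, and apply Lemma 3.2. ∎

The algorithm never computes this sparsifier. We need only that it exists.

*Proof of Theorem 1.1.* Let $i_c$ be a heaviest item of cluster $c$. Apply Lemma 3.1 to the $k+1$ cells formed by these items and the set of all other items. With probability at least $1-e^{-z}$,

$$\sum_c\big(\sqrt{\hat\mu_{i_c}}-\sqrt{\mu_{i_c}}\big)^2\le\eta_1^2:=\frac{6(k+1)+4z}n.\tag{3}$$

For a partition $\mathcal U=(U_c)$ indexed by the active clusters, define

$$G(\mathcal U)=\sum_c\mu_{i_c}Z_c(U_c),\qquad\tilde G(\mathcal U)=\sum_c\hat\mu_{i_c}\tilde Z_c(U_c).$$

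Then $G(\mathcal U)$ is the value of $\Lambda$ when $i_c$ is recommended to all of $U_c$. In particular, $\max_{\mathcal U}G(\mathcal U)=v$.

View $\sqrt{G(\mathcal U)}$ and $\sqrt{\tilde G(\mathcal U)}$ as the norms of the vectors of square roots of their summands. Compare both vectors with $\big(\sqrt{\mu_{i_c}\tilde Z_c(U_c)}\big)_c$. For the first, use Lemma 4.2 and $\mu_{i_c}\le\mathbf w_+q_c$. For the second, use (3) and $\tilde Z_c(U_c)\le1$. We obtain, for all $\mathcal U$ simultaneously,

$$\Big|\sqrt{G(\mathcal U)}-\sqrt{\tilde G(\mathcal U)}\Big|\le\sqrt{72\mathbf w_+}\,\Delta+\eta_1.$$

The description $\{(i_c,d):c\text{ active},\ d\in\mathcal D_c\}$ yields a candidate $\tilde r$ that maximizes $\tilde G$, since it maximizes each user's contribution. Therefore

$$\sqrt{\Lambda(\tilde r)}\ge\sqrt v-2\sqrt{72\mathbf w_+}\,\Delta-2\eta_1.$$

The candidates depend only on the first block. Let $\hat\Lambda(r)$ be the fraction of pairs in the second block that have the form $(u,r_u)$. Apply Lemma 3.1 with two cells and take a union bound. With probability at least $1-e^{-z}$, every candidate satisfies

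$$\Big(\sqrt{\hat\Lambda(r)}-\sqrt{\Lambda(r)}\Big)^2\le\eta_2^2:=\frac{12+4(48k\log N+z)}n.$$

The output $r$ then has $\sqrt{\Lambda(r)}\ge\sqrt v-\eta$, where $\eta=2(\sqrt{72\mathbf w_+}\,\Delta+\eta_1+\eta_2)$. By (1) and (2),

$$\frac{\eta^2}v=O\left(\frac{k\mathcal W\log k}s+\frac{(N+k^3)\,k\mathcal W\log k+kN\log N}{Ms}\right).$$

For large $C$ this is at most $\gamma^2/4$, and so $\Lambda(r)\ge(1-\gamma)v$. The total failure probability is at most $3e^{-z}=N^{-2}$. ∎

## 5. A POLYNOMIAL-TIME ALGORITHM

For each item $i$, we learn a bounded function $f_i$ on items whose average over a user's history estimates $P_u(i)$. Taking the largest of $N$ such estimates could cost a factor $\log N$ in the history length. We avoid this cost by using the standard linear relaxation for choosing $k$ facilities [3].

Set

$$\varepsilon=\gamma/25,\qquad\lambda=\frac{\varepsilon^2}{90k^2\mathcal W},\qquad R=k\mathcal WN,\qquad\tau=\frac{k^2\mathcal W}{\lambda^2}.$$

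Split each history into seven blocks of length $s'=\lfloor s/7\rfloor$, and now let $n=Ms'$. Under the hypotheses of Theorem 1.2,

$$n\ge C_1R\lambda^{-2}\log N,\qquad s'\ge3k\mathcal W\varepsilon^{-2}\log(8k),\qquad M\ge C_1k\mathcal W\varepsilon^{-2}\log N,\tag{4}$$

where $C_1$ can be made as large as we wish by increasing $C$.

**The Spectral Step.** Let $\hat\mu$ be the item frequencies in block 1, and let $D$ be the diagonal matrix with entries $D_j=\hat\mu_j+1/R$. Match blocks 2 and 3 position by position. Let $\hat A$ be the empirical distribution of the resulting $n$ pairs of items, viewed as an $N\times N$ matrix. Define $\hat A'$ in the same way from blocks 4 and 5. Both have expectation $A=\frac1M\sum_uP_uP_u^\top$, which has rank at most $k$.

Put $B=D^{-1/2}AD^{-1/2}$ and $\hat B=D^{-1/2}\hat AD^{-1/2}$. Let the columns of $V$ be the top $k$ left singular vectors of $\hat B$. Let $J$ be the set of $j$ for which row $j$ of $V$ has squared norm greater than $\tau D_j$. Obtain $V'$ by setting these rows to zero, and put $F=V'^\top D^{-1/2}$.

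**Making Recommendations.** For each $t\in\{1,\frac12,\frac14,\dots\}$ with $t\ge1/N$, set $\omega=k\mathcal Wt$ and do the following.

1. For each item $i$, choose $f_i$ to minimize $\|F\hat Af-F\hat A'e_i\|$ over
$$\mathcal K=\Big\{f\in[0,\omega]^N:\sum_jD_jf(j)\le5t\Big\},$$
where $e_i$ is the $i$th coordinate vector.
2. Let $S_{ui}$ be the average of $f_i$ over block 6 of user $u$.
3. Maximize $\sum_{u,i}x_{ui}S_{ui}$ subject to $\sum_ix_{ui}=1$, $0\le x_{ui}\le y_i$ and $\sum_iy_i\le k$.
4. Independently for each $u$, recommend $i$ with probability $x_{ui}$.

Use block 7 to choose among the resulting recommendations, as in Section 2.

The computation consists of a singular value decomposition, convex quadratic programs and linear programs. Inverse-polynomial accuracy suffices in each, so it takes polynomial time.

**Analysis.** By (1), one value of $t$ lies in $[v,2v)$. Fix this value, so that $\mathbf w_+\le\omega$.

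We use the following consequence of the matrix Bernstein inequality [11, Theorem 1.6]. Let $X_1,\dots,X_n$ be independent matrices with dimensions at most $N$ and operator norm at most $L$. Suppose the averages of $\mathbb EX_lX_l^\top$ and of $\mathbb EX_l^\top X_l$ have norm at most $\sigma^2$. Then, with probability at least $1-N^{-10}$, the average of the $X_l$ is within $O(\sigma\sqrt{\log N/n}+L\log N/n)$ of its mean.

**LEMMA 5.1.** *With probability at least $1-3N^{-9}$, every item $i$ satisfies*

$$\frac1M\sum_u\big(\langle f_i,P_u\rangle-P_u(i)\big)^2\le\frac{\varepsilon^2t^2}k.$$

*Proof.* Put $\rho=\sqrt{5\omega t}$, so that $\|D^{1/2}f\|\le\rho$ for $f\in\mathcal K$. We first establish three estimates, each of which fails with probability at most $N^{-9}$.

First, Lemma 3.1 and (4) give $(\sqrt{\hat\mu_j}-\sqrt{\mu_j})^2\le1/R$ for all $j$. Hence

$$\mu_j\le2D_j,\qquad D_j\le2\mu_j+3/R.\tag{5}$$

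Second, condition on $D$. The matrix $\hat B$ is an average of independent matrices $e_je_{j'}^\top/\sqrt{D_jD_{j'}}$. By (5), we may take $L=R$ and $\sigma^2=2R$. So (4) gives

$$\|\hat B-B\|\le\lambda.\tag{6}$$

Third, condition on $F$ as well. Its columns satisfy $\|F_j\|^2\le\tau$ and $\sum_jD_j\|F_j\|^2\le k$. The vector $F\hat A'e_i$ is an average of independent vectors $F_j\mathbf 1[j'=i]$. Since $P_u(i)\le\omega$, we may take $L=\sqrt\tau$ and $\sigma^2=2k\omega$. By (4) and $t\ge1/N$,

$$\sigma\sqrt{\log N/n}\le\lambda\sqrt{2\omega t/C_1},\qquad L\log N/n\le\lambda t/C_1.$$

Therefore

$$\|F(\hat A'-A)e_i\|\le\lambda\rho\quad\text{for all }i.\tag{7}$$

Now fix $i$, and let $f^*$ be $w_i$ times the indicator of $c(i)$. Then $\langle f^*,P_u\rangle=P_u(i)$ for every $u$, so $Af^*=Ae_i$. Also $f^*\in\mathcal K$, since (1) and (5) give

$$\sum_jD_jf^*(j)\le2\mu_i+\frac{3w_i}{k\mathcal W}\le5v.$$

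By (6), $\|F(\hat A-A)f\|\le\lambda\rho$ for all $f\in\mathcal K$. With (7), the objective in step 1 is at most $2\lambda\rho$ at $f^*$, and hence at $f_i$. Put $g=f_i-f^*$ and $\xi=D^{1/2}g$. Then $\|\xi\|\le2\rho$, and applying the same two bounds again gives

$$\|V'^\top B\xi\|=\|FAg\|\le4\lambda\rho.$$

Next consider the discarded rows. We have $\sum_{j\in J}D_j\le k/\tau$ and $|(Ag)_j|\le\omega\mu_j\le2\omega D_j$. Thus

$$\|(V-V')^\top B\xi\|^2\le\sum_{j\in J}\frac{(Ag)_j^2}{D_j}\le\frac{4\omega^2k}\tau\le\lambda^2\rho^2.$$

Since $B$ has rank at most $k$, (6) implies $\|(I-VV^\top)\hat B\|\le\lambda$, and hence $\|(I-VV^\top)B\|\le2\lambda$. Together these bounds give $\|B\xi\|\le4\lambda\rho+\lambda\rho+4\lambda\rho=9\lambda\rho$. The quantity in the lemma equals

$$g^\top Ag=\xi^\top B\xi\le18\lambda\rho^2=\varepsilon^2t^2/k.\qquad∎$$

*Proof of Theorem 1.2.* Condition on blocks 1–5, and assume the conclusion of Lemma 5.1. Write

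$$m_{ui}=\langle f_i,P_u\rangle,\qquad\delta_{ui}=m_{ui}-P_u(i),\qquad E_{ui}=\big(|S_{ui}-m_{ui}|-\varepsilon m_{ui}-\varepsilon t\big)_+.$$

The score $S_{ui}$ is an average of $s'$ independent variables in $[0,\omega]$, each of variance at most $\omega m_{ui}$. Put $\zeta=s'\varepsilon/(3\omega)$. The scalar Bernstein inequality gives, for $a\ge0$,

$$\Pr\big[|S_{ui}-m_{ui}|>\varepsilon m_{ui}+a\big]\le2e^{-\zeta a}.$$

By (4), $\zeta\varepsilon t\ge\log(8k)$. So $\Pr[E_{ui}>a]\le e^{-\zeta a}/(4k)$, and $\mathbb Ee^{\zeta E_{ui}/2}\le1+1/(4k)$. Apply Markov's inequality to the product over users. Except with probability $Ne^{-M/(4k)}\le N^{-9}$, every $i$ satisfies

$$\frac1M\sum_uE_{ui}\le\frac1{\zeta k}\le\frac{\varepsilon t}k.\tag{8}$$

Since $2|\delta_{ui}|\le\varepsilon t+\delta_{ui}^2/(\varepsilon t)$, we have

$$|S_{ui}-P_u(i)|\le\varepsilon P_u(i)+2\varepsilon t+E_{ui}+\frac{\delta_{ui}^2}{\varepsilon t}.$$

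Let $(x,y)$ be any feasible point of the linear program. Using $x_{ui}\le y_i$ on the last two terms, Lemma 5.1 and (8) give

$$\frac1M\sum_{u,i}x_{ui}|S_{ui}-P_u(i)|\le\varepsilon v+2\varepsilon t+\sum_iy_i\frac{2\varepsilon t}k\le5\varepsilon t.$$

Some optimal recommendation uses at most $k$ distinct items, and so is feasible. The solution of the program therefore satisfies

$$\frac1M\sum_{u,i}x_{ui}P_u(i)\ge v-10\varepsilon t\ge(1-20\varepsilon)v.$$

In step 4, the users contribute independent utilities in $[0,k\mathcal Wv]$. By the Chernoff bound, rounding loses at most $\varepsilon v$, except with probability $e^{-\varepsilon^2M/(2k\mathcal W)}\le N^{-9}$.

By Lemma 3.1 and (4), the final choice among values of $t$ lowers $\sqrt\Lambda$ by at most $\varepsilon/\sqrt N\le\varepsilon\sqrt v$, except with probability $N^{-9}$. The output thus has $\Lambda\ge(1-23\varepsilon)v\ge(1-\gamma)v$. The total failure probability is at most $6N^{-9}\le N^{-2}$. ∎

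## 6. LOWER BOUNDS ON THE DATA

We now prove Theorem 1.3. Fix an algorithm witnessing that $(M,s)$ is sufficient. Put

$$\varepsilon=40\gamma\le1,\qquad m=\max(1,\lfloor k/4\rfloor),\qquad k'=k-2m.$$

Then $k/7\le m\le k'$, $k'\ge k/3$ and $\log(2m)\ge\frac13\log k$. Each construction has $2m$ *main* clusters and $k'$ *filler* clusters. Leftover items get weight zero.

**LEMMA 6.1.** *Consider a random instance in which every user has one item of probability $v$, and all of that user's other items have probability at most $v/(1+\varepsilon)$. Suppose $\mathbf w_+/\mathbf w_-\le\mathcal W$ with probability at least $0.99$. Then some user is recommended her best item with probability at least $0.84$.*

*Proof.* If a fraction $\phi$ of the users miss their best items, then $\Lambda\le(1-\phi\varepsilon/2)v$. Success therefore requires $\phi\le1/20$. Hence $\mathbb E\phi\le0.05+0.1+0.01$. ∎

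We use Fano's inequality in the following form. If $\theta$ is uniform on $\ell\ge2$ values and can be guessed from $X$ with probability at least $0.8$, then

$$I(\theta;X)\ge\log\ell-0.501-0.2\log(\ell-1)\ge\tfrac14\log\ell.\tag{9}$$

The second inequality follows from $\ell-1\le\ell^2/4$.

For upper bounds, recall that $I(\theta;X)$ is at most the expected Kullback–Leibler divergence of the law of $X$ given $\theta$ from any fixed law. This divergence is in turn at most the $\chi^2$ divergence. Call a distribution on $\ell$ points *tilted toward $\theta$* if it is proportional to $1+\varepsilon\mathbf 1[i=\theta]$. Its $\chi^2$ divergence from uniform is $\varepsilon^2(\ell-1)/(\ell+\varepsilon)^2\le\varepsilon^2/\ell$.

**The Length of a History.** *Proof of (i).* Let each main cluster have one item of weight 1, and let each filler cluster have $\lfloor\mathcal W\rfloor$ items of equal weight. The number $N_0$ of these items lies between $k\mathcal W/6$ and $k\mathcal W$.

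Each user independently draws a uniform main item $\theta_u$. Let $P_u$ be the distribution on the $N_0$ items tilted toward $\theta_u$. The data carry at most $s\varepsilon^2/N_0$ information about $\theta_u$. By Lemma 6.1 and (9), $s\varepsilon^2/N_0\ge\frac1{12}\log k$. ∎

**Finding the Heaviest Items.** *Proof of (ii).* Give every cluster $n_0=\lfloor N/k\rfloor\ge\sqrt N$ items, with weights tilted toward one of them. Then $\mathbf w_+=\mathbf w_-$. The favored item is fixed in each filler cluster, and is chosen uniformly and independently in each main cluster.

Divide the users as evenly as possible into $2m$ groups, one for each main cluster. Each user has preference $2/(k'+2)$ for her group's cluster and $1/(k'+2)$ for each filler cluster. Her best item is the favored item of her group's cluster, and Lemma 6.1 applies.

Only her own group gives information about this item, and the group has at most $4(M+k)/k$ members. Compare with the law in which that cluster has uniform weights. Each selection contributes divergence at most $\frac2{k'+2}\cdot\frac{\varepsilon^2}{n_0}\le12\varepsilon^2/N$. By (9),

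$$\frac{48(M+k)s\varepsilon^2}{kN}\ge\frac18\log N.\qquad∎$$

**Clustering the Light Items.** *Proof of (iii).* If $\mathcal W<8$, the claim follows from (ii), since $ks\le k\sqrt{N/C_0}$ and $\mathcal W\log k\le8\log N$. So assume $\mathcal W\ge8$. We construct an instance in which a user reveals her taste only through rare items, whose clusters must be learned from other users. The proof has three parts.

*1. The instance.* Index the main clusters by $\mathcal L=\{\pm e_1,\dots,\pm e_m\}\subset\mathbb R^m$, and give each one a fixed *leading item*. Create $L=\lfloor N/4\rfloor$ pairs of items $(j,+),(j,-)$. For each $j$, independently draw a uniform $\sigma_j\in\mathcal L$, and put $(j,\pm)$ in cluster $\pm\sigma_j$. Each filler cluster has $n_1=\lfloor N/(4k')\rfloor\ge2$ items.

Leading and filler items have *base mass* $\alpha$. Paired items have base mass $\beta=2mn_1\alpha/(\mathcal WL)$. Choose $\alpha$ so that the total base mass is 1. Since $k'n_1\le L$ and $k'n_1\alpha\le1$,

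$$\alpha\le8/N,\qquad\beta\le\alpha/4,\qquad2L\beta\le4/\mathcal W,\qquad\beta\le16/(\mathcal WN).$$

Each user independently draws a uniform label $\theta_u\in\mathcal L$. For an item in main cluster $x$, let $P_u(i)$ be its base mass times $1+\varepsilon\langle x,\theta_u\rangle$. For a filler item, let $P_u(i)=\alpha$. Opposite clusters have equal base mass, so $P_u$ sums to 1. This is an instance of the Weighted Model, with weights proportional to base masses.

The best item for $u$ is the leading item of cluster $\theta_u$, which has probability $(1+\varepsilon)\alpha$. Every other item has probability at most $\alpha$.

By the Chernoff bound, with probability at least $0.99$ every main cluster has between $L/(2m)$ and $2L/m$ paired items. Its value $1/\mathbf w_c$ then lies between $n_1/\mathcal W$ and $1+4n_1/\mathcal W\le n_1$. Filler clusters have $1/\mathbf w_c=n_1$. So Lemma 6.1 applies. Fix the user $u$ that it provides.

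*2. Information about the user.* The *skeleton* of a history records, for each selection, which filler item it is, which pair it belongs to, or only that it is a leading item. Skeletons are independent of all the labels $\theta$ and $\sigma$.

Let $\mathcal G$ be the event that $u$ selects no leading item and selects from no pair twice. It is determined by her skeleton, and it fails with probability at most $8ks/N+s^2/N\le0.01$. Condition on $\mathcal G$. The label $\theta_u$ remains uniform, and it is guessed with probability at least $0.8$.

Reveal $u$'s skeleton, together with the labels and histories of all other users. This information is independent of $\theta_u$. Given it, the $\sigma_j$ remain independent, because each factor of the likelihood involves at most one of them. Let $\bar\sigma_j$ be their conditional means.

The only data not yet revealed are the signs of the paired items that $u$ selected. Given the revealed information and $\theta_u$, these signs are independent, and the sign for pair $j$ has mean $\varepsilon\langle\bar\sigma_j,\theta_u\rangle$. Its divergence from a fair sign is at most the square of this mean, which averages over $\theta_u$ to $\varepsilon^2\|\bar\sigma_j\|^2/m$.

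Given $\mathcal G$, user $u$ selects at most $5s/\mathcal W$ paired items in expectation, and her skeleton is independent of the $\bar\sigma_j$. Thus (9) gives

$$\frac{\log k}{12}\le\frac{5s\varepsilon^2}{m\mathcal W}\;\mathbb E\|\bar\sigma_1\|^2.\tag{10}$$

*3. Information about a pair.* Condition on the labels and skeletons of the other users. Let $N_a$ count their selections from pair 1 made by users with label $\pm e_a$. If $\sigma_1=x$, the signs of all their selections from this pair have density

$$R_x=\prod\big(1+\varepsilon\eta\langle x,\theta\rangle\big)$$

relative to fair signs. The product runs over these selections, $\eta$ is the sign selected, and $\theta$ is the selecting user's label.

Write $\mathbb E_0$ for expectation under fair signs, and put $H=\frac1{2m}\sum_xR_x\,x$. Bayes' rule gives $\bar\sigma_1=H/(\frac1{2m}\sum_xR_x)$. Since $\|\bar\sigma_1\|\le1$, the conditional expectation of $\|\bar\sigma_1\|^2$ is at most that of $\|\bar\sigma_1\|$, which equals $\mathbb E_0\|H\|$. Moreover,

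$$\mathbb E_0\|H\|^2=\frac1{2m^2}\sum_a\big((1+\varepsilon^2)^{N_a}-(1-\varepsilon^2)^{N_a}\big)\le\frac1{m^2}\sum_a\big((1+\varepsilon^2)^{N_a}-1\big).$$

Now remove the conditioning. Each other user independently contributes to $N_a$ a $\mathrm{Bin}(s,2\beta)$ variable with probability $1/m$, and zero otherwise. As $2\beta s\le1$,

$$\mathbb E(1+\varepsilon^2)^{N_a}\le\exp\Big(\frac Mm\big(e^{2\beta\varepsilon^2s}-1\big)\Big)\le e^y,\qquad y:=\frac{4\beta\varepsilon^2Ms}m=O\Big(\frac{\gamma^2Ms}{k\mathcal WN}\Big).$$

By Jensen's inequality, $\mathbb E\|\bar\sigma_1\|^2\le\sqrt{(e^y-1)/m}$. Substituting into (10) and using $s\le Ks^*$ gives $e^y-1\ge\kappa'k$, where $\kappa'\in(0,1]$ depends only on $K$. Hence $y\ge\log(1+\kappa'k)\ge\kappa'\log k$, which yields $Ms\ge\kappa_KNs^*$. ∎

**Open Questions.** Two gaps remain. First, when $\mathcal W\log k\gg\log N$ and $s\gg s^*$, we do not know whether the term $Ns^*$ in Theorem 1.1 is necessary. Second, the number of users in Theorem 1.2 has the optimal order $N\log N$ for fixed $k,\mathcal W,\gamma$ and $s$, but it exceeds the optimum by a polynomial in $k\mathcal W/\gamma$. We do not know whether a polynomial-time algorithm can avoid that factor.
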